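# The least dimension of a consistent robust weighted expected residual model for stochastic vector variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

In stochastic multiobjective optimization, minimizing a worst case weighted sum of expected objectives gives a weak Pareto solution. Zhao, Peng and Zhao [J. Nonlinear Sci. Appl., **10** (2017), 5825–5833] carried this model over to stochastic vector variational inequalities, with a gap function in place of the objective. We ask whether some residual, possibly with auxiliary variables, makes such a model *consistent*, in the sense that its minimizers solve the vector variational inequality of the mean operators. We consider models that are semialgebraic, or locally Lipschitz with second order growth at a unique minimizer. For unconstrained strongly monotone affine problems in $\mathbb R^n$, the least dimension of a consistent model of this kind is exactly $n(n+1)/2$. It is attained by a model that can be solved as a semidefinite program. For strongly monotone polynomial operators of a given degree and $n\ge2$, the dimension is at least one third of the number of coefficients, so no finite dimension suffices for all degrees. Without auxiliary variables, and for $n\ge 2$, every continuous, coercive, translation invariant gap function fails already for two deterministic affine criteria.

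*Keywords:* Stochastic vector variational inequalities, robust weighted expected residual minimization, consistency, elicitation complexity.

*2020 MSC:* 90C33, 90C15, 90C29.

## 1. Introduction

Vector variational inequalities (VVI) go back to Giannessi [11]. They extend the optimality conditions of multiobjective optimization to operators that need not be gradients. Their solutions are those of the scalar variational inequalities (VI) obtained by weighting the criteria [16].

For random data there are two classical deterministic formulations. The expected value formulation [12] solves the problem for the mean operator. Expected residual minimization (ERM) [1, 2, 17] minimizes the mean of a residual, and so turns the problem into ordinary stochastic optimization. For stochastic VVI (SVVI), ERM was introduced in [23], and both formulations are studied in [3].

Hu and Mehrotra [14] avoid the choice of weights in multiobjective optimization by minimizing the worst weighted sum. Their approach is justified by the fact that every minimizer is weakly Pareto optimal. Zhao, Peng and Zhao [22] proposed the analogous robust weighted ERM model for SVVI and proved that its sample average approximations converge. They obtain a solution of the VVI only for deterministic data with optimal value zero. As we note in Section 2, this forces all the criteria to have a common solution.

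This leaves open whether a better residual would restore the guarantee of Hu and Mehrotra when criteria or scenarios conflict. We study this question for a general residual, defined on a general finite-dimensional set from which the decision is read off by an arbitrary map. We assume that the model is semialgebraic, or locally Lipschitz with second order growth at a unique minimizer. We call it consistent if its minimizers solve the VVI of the mean operators.

Consider strongly monotone polynomial operators of degree at most $r$ on $\mathbb R^n$, $n\ge 2$, with interior solutions. Such an operator has $D=n\binom{n+r}{n}$ coefficients. Our main result, Theorem 3.8, shows that the least dimension $k$ of a consistent model satisfies
$$
\Big(1-\frac1n-\frac1{r+1}\Big)D+n+1\ \le\ k\ \le\ D-\frac{n(n+1)}2 .
$$
For affine operators both bounds equal $n(n+1)/2$. The lower bound is $n$ plus the dimension of the space of operators modulo gradients. Gradient problems need only the $n$ decision variables, whereas here the model needs at least one more variable for each independent way in which an operator can fail to be a gradient. The lower bound holds for any number of criteria, so it also applies to scalar ERM.

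The closest earlier work concerns elicitation, which asks which functionals of a distribution minimize an expected loss. For scalar functionals, under regularity assumptions, it suffices to be the root of an expected equation [21]. For vector functionals, Osband's principle gives integrability conditions that can fail [7, 8, 19]. These obstructions concern losses without auxiliary variables. The least number of variables is studied as elicitation complexity [9, 15]. The lower bounds for it that we know rest on counting the linear equations that define level sets. Here $n$ equations suffice, so that count cannot give our result.

Our proof starts from the convex function associated with a loss, as in Savage [20]. It uses a nonsmooth form of the classical fact that functions with degenerate Hessian are ruled [13]. It then borrows the endpoint map and nilpotent approximation from sub-Riemannian geometry [18]. The upper bound uses the classical extremal property of the polar decomposition [6].

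Section 2 treats the deterministic model without auxiliary variables. Section 3 contains the main result.

## 2. Preliminary

Throughout, $S\subset\mathbb R^n$ is closed and convex with nonempty interior, and $\Lambda$ is the unit simplex of $\mathbb R^m$. Matrices carry the Frobenius inner product. Given $F_1,\dots,F_m:\mathbb R^n\to\mathbb R^n$, the VVI asks for $x\in S$ such that
$$
\big(\langle F_1(x),y-x\rangle,\dots,\langle F_m(x),y-x\rangle\big)\notin-\operatorname{int}\mathbb R^m_+\qquad\forall y\in S. \tag{2.1}
$$
Its solution set is denoted by $\operatorname{Sol}(F_1,\dots,F_m)$. We write $F_\lambda=\sum_j\lambda_jF_j$.

**Theorem 2.1** ([16]). $\operatorname{Sol}(F_1,\dots,F_m)=\bigcup_{\lambda\in\Lambda}\operatorname{Sol}(F_\lambda)$.

For $\alpha>0$, the regularized gap function [10] of an operator $F$ is
$$
\phi(x,F)=\max_{y\in S}\Big\{\langle F(x),x-y\rangle-\frac\alpha2\|x-y\|^2\Big\}.
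$$
The deterministic model of [22] minimizes $\max_{\lambda\in\Lambda}\phi(x,F_\lambda)$ over $S$. Since $\phi$ is convex in $F$, the maximum is attained at a vertex of $\Lambda$. The model is therefore the case $\psi=\phi$ of
$$
\min_{x\in S}\ \max_{1\le j\le m}\psi(x,F_j). \tag{2.2}
$$
In particular, its objective vanishes only at common solutions of the $m$ scalar problems. Other minimizers need not solve (2.1).

**Example 2.2.** Let $S=\mathbb R^2=\mathbb C$, $F_1(x)=(1+i)(x-1)$ and $F_2(x)=(1-i)(x+1)$. Here $\phi(x,F)=|F(x)|^2/(2\alpha)$, so the unique minimizer of (2.2) is $0$. But $\langle F_1(0),i\rangle=\langle F_2(0),i\rangle=-1$, so $0$ does not solve (2.1).

Changing the gap function does not help. Let $n\ge2$, fix $\vartheta\in(0,\pi/2)$, and let $R$ be the rotation through $\vartheta$ in the first two coordinates. It is strongly monotone.

**Theorem 2.3.** *Let $S=\mathbb R^n$. For $A\in\{I,R\}$ and $F(x)=A(x-a)$, suppose that $\psi(x,F)=\psi_A(x-a)$. Assume that $\psi_A$ is continuous, $\psi_A(0)=0$, and $\{\psi_A\le t\}$ is bounded for some $t>0$. Then there are two such operators for which (2.2) has minimizers and none of them solves (2.1).*

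*Proof.* Choose $t>0$ so that both sets $K_A=\{\psi_A\le t\}$ are compact. They contain $0$ in their interiors. Identify the plane of the first two coordinates with $\mathbb C$, and put
$$
h_A(s)=\max_{p\in K_A}\langle e^{is},p\rangle .
$$
This function is positive, Lipschitz and $2\pi$-periodic. Where it is differentiable, every maximizer has plane component $e^{is}(h_A(s)+ih_A'(s))$. This component is nonzero and has argument $s+\tau_A(s)$, where $\tau_A=\arctan(h_A'/h_A)$. By periodicity,
$$
\int_0^{2\pi}\tan\tau_I\,ds=\int_0^{2\pi}\tan\tau_R\,ds=0 .
$$
Hence $\tau_R+\vartheta=\tau_I$ cannot hold almost everywhere.

Choose $s$ such that $\tau_R(s)$, $\tau_I(s)$ and $\tau_I(s+\pi)$ are defined and $\tau_R(s)+\vartheta\ne\tau_I(s)$. Put $\vartheta_I=0$ and $\vartheta_R=\vartheta$. For at least one $A\in\{I,R\}$ we have
$$
\tau_A(s)+\vartheta_A\ne\tau_I(s+\pi), \tag{2.3}
$$
and the two sides differ by less than $2\pi$. Let $p$ attain $h_A(s)$ and let $q$ attain $h_I(s+\pi)$. Set $F_1(x)=A(x+p)$ and $F_2(x)=x+q$.

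The set where the objective of (2.2) is at most $t$ is compact and contains $0$. So minimizers exist and lie in this set. Each of its points $x$ satisfies both $\langle e^{is},x\rangle\le0$ and $\langle e^{is},x\rangle\ge0$. Thus $x+p$ attains $h_A(s)$ and $x+q$ attains $h_I(s+\pi)$.

The plane components of $F_1(x)$ and $F_2(x)$ are therefore nonzero, with arguments $s+\tau_A(s)+\vartheta_A$ and $s+\pi+\tau_I(s+\pi)$. By (2.3) they do not point in opposite directions. Hence no $F_\lambda(x)$ vanishes, and by Theorem 2.1, $x$ does not solve (2.1). □

## 3. Consistent robust weighted expected residual models

We now allow random data and auxiliary variables. Fix $r\ge1$. Let $V$ be the space of polynomial maps $\mathbb R^n\to\mathbb R^n$ of degree at most $r$. Let $\mathbf v(x)\in\mathbb R^M$, $M=\binom{n+r}{n}$, be the vector of monomials, and write $F(x)=C_F\mathbf v(x)$. This identifies $V$ with $\mathbb R^{n\times M}$, so $\dim V=D=nM$. Put
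$$
\kappa=D-\binom{n+r+1}{n}+n+1=\Big(1-\frac1n-\frac1{r+1}\Big)D+n+1. \tag{3.1}
$$

A nonempty open convex set $\mathcal U\subset V$ is called *admissible* if every $F\in\mathcal U$ is strongly monotone on $S$ and has a zero $x_F\in\operatorname{int}S$. Then $\operatorname{Sol}(F)=\{x_F\}$. By the implicit function theorem, $F\mapsto x_F$ is smooth, with derivative
$$
G\mapsto-F'(x_F)^{-1}G(x_F). \tag{3.2}
$$
For $S=\mathbb R^n$ and $r=1$, the set of all strongly monotone affine maps is admissible.

**Definition 3.1.** A *model* on a convex class $\mathcal U$ of operators consists of a subset $W$ of a Euclidean space, a map $\pi:W\to S$, and a function $\psi:W\times\mathcal U\to\mathbb R$. Its *dimension* is the Hausdorff dimension of $W$.

The model is *consistent for $m$ criteria* if the following holds for all random operators $F_1(\cdot,\xi),\dots,F_m(\cdot,\xi)$ taking finitely many values in $\mathcal U$. The problem
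$$
\min_{w\in W}\ \sup_{\lambda\in\Lambda}\ \mathbb E\big[\psi(w,F_\lambda(\cdot,\xi))\big] \tag{3.3}
$$
has a minimizer, and every minimizer $w$ satisfies $\pi(w)\in\operatorname{Sol}(\mathbb EF_1,\dots,\mathbb EF_m)$.

The model of [22] has $W=S$, $\pi=\mathrm{id}$ and $\psi=\phi$. For gradients $F=\nabla f$ of strongly convex functions, the choice $W=S$, $\pi=\mathrm{id}$, $\psi(x,F)=f(x)-\min_Sf$ is consistent and has dimension $n$.

Dimension has no meaning without some regularity, since $W$ can be mapped injectively into $\mathbb R$. We call a model *regular* if it satisfies **at least one** of the following assumptions.

**(A1)** The set $W$ and each function $\psi(\cdot,F)$ are semialgebraic or, more generally, definable in a fixed o-minimal expansion of the real field.

**(A2)** The set $W$ is closed and each $\psi(\cdot,F)$ is locally Lipschitz. For each random operator $F$ taking finitely many values in $\mathcal U$, there are $w^*\in W$ and $K>0$ such that
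$$
\mathbb E\psi(w,F)\ge\mathbb E\psi(w^*,F)+K\|w-w^*\|^2\qquad\forall w\in W .
$$

Nothing is assumed about $\pi$, or about the dependence of $\psi$ on $F$. For semialgebraic $S$ and polynomial operators, (A1) holds for the regularized gap function, the D-gap function and the natural residual.

We first construct a consistent model. Let $\|\cdot\|_*$ denote the sum of the singular values, and put
$$
W=\{Q\in\mathbb R^{n\times M}:QQ^T=I\},\qquad \psi(Q,F)=\|C_F\|_*-\langle C_F,Q\rangle. \tag{3.4}
$$
Let $\pi(Q)$ be the solution of $Q\mathbf v(x)=0$ in $S$ if there is exactly one, and an arbitrary point of $S$ otherwise.

**Theorem 3.2.** *Let $\mathcal U$ be admissible. The model (3.4) has dimension $D-n(n+1)/2$, satisfies (A1) and (A2), and is consistent for every $m$. Problem (3.3) has a unique minimizer, which is unchanged if $QQ^T=I$ is relaxed to the convex constraint $QQ^T\preceq I$.*

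*Proof.* The set $W$ is a Stiefel manifold of the stated dimension, and (A1) is clear.

For $F\in\mathcal U$, the matrix $C_F$ has rank $n$. Otherwise $\langle h,F(\cdot)\rangle\equiv0$ for some $h\neq0$, contradicting strong monotonicity. Thus $C_F=\Sigma Q_F$ with $\Sigma$ symmetric positive definite and $Q_F\in W$. The equations $Q_F\mathbf v(x)=0$ and $F(x)=0$ are equivalent, so $\pi(Q_F)=x_F$.

If $QQ^T\preceq I$, then
$$
\psi(Q,F)=\operatorname{tr}\big(\Sigma(I-Q_FQ^T)\big)\ge\tfrac12\operatorname{tr}\big(\Sigma(Q-Q_F)(Q-Q_F)^T\big)\ge\tfrac12\lambda_{\min}(\Sigma)\|Q-Q_F\|^2. \tag{3.5}
$$
Also $\psi(Q_F,F)=0$. For a random operator $F$, the functions $\mathbb E\psi(\cdot,F)$ and $\psi(\cdot,\mathbb EF)$ differ by a constant. This proves (A2).

Put $\bar F_j=\mathbb EF_j$ and $c_j=\mathbb E\|C_{F_j}\|_*$. Since $\psi$ is convex in $F$, the objective of (3.3) equals
$$
\max_j\big(c_j-\langle C_{\bar F_j},Q\rangle\big)=\max_{\lambda\in\Lambda}\Big(\sum_j\lambda_jc_j-\langle C_{\bar F_\lambda},Q\rangle\Big).
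$$
By the minimax theorem there is $\lambda^*\in\Lambda$ such that every minimizer over $\{QQ^T\preceq I\}$ maximizes $\langle C_{\bar F_{\lambda^*}},Q\rangle$ over that set. By (3.5), this minimizer is $Q_{\bar F_{\lambda^*}}$, which lies in $W$. Its image under $\pi$ is $x_{\bar F_{\lambda^*}}$, and Theorem 2.1 gives consistency. □

We turn to the lower bound. The first lemma replaces a model by a convex function.

**Lemma 3.3.** *Suppose that a regular model of dimension $k$ on an admissible set $\mathcal U$ is consistent for some $m\ge1$. Then there are an open ball $O\subset\mathcal U$ and a convex function $u:O\to\mathbb R$ with Lipschitz gradient such that $\nabla u(O)$ has Hausdorff dimension at most $k$, and*
$$
\nabla u(F)=\nabla u(G)\ \Longrightarrow\ x_F=x_G\qquad(F,G\in O). \tag{3.6}
$$

*Proof.* Choose affinely independent $G_0,\dots,G_D\in\mathcal U$, and let $\Delta$ be the interior of their convex hull. Let $p_i(F)$ be the barycentric coordinates of $F$. For $w\in W$, define the affine function
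$$
a_w(F)=-\sum_{i=0}^Dp_i(F)\psi(w,G_i).
$$
Its gradient $\ell(w)\in V$ is a linear function of $(\psi(w,G_i))_{i}$.

Given $F\in\Delta$, let all $m$ criteria equal the same random operator, which takes the value $G_i$ with probability $p_i(F)$. The objective of (3.3) is then $-a_w(F)$. By consistency, the maximum
$$
u(F)=\max_{w\in W}a_w(F)
$$
is attained, and every maximizer satisfies $\pi(w)=x_F$. The function $u$ is finite and convex on $\Delta$.

Under (A1), $u$ is definable, so it is $C^2$ on a dense open set [4]. It therefore has Lipschitz gradient on some ball $O$.

Under (A2), let $\Delta_i$ be the set of $F\in\Delta$ for which some $w\in W$ with $\|w\|\le i$ satisfies
$$
a_{w'}(F)\le a_w(F)-\|w'-w\|^2/i\qquad\forall w'\in W .
$$
These sets are closed in $\Delta$ and cover it. By Baire's theorem, some $\Delta_i$ contains a ball $O$. For $F,G\in O$ with maximizers $w,w'$, adding the two growth inequalities gives
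$$
\tfrac2i\|w-w'\|^2\le\langle\ell(w)-\ell(w'),F-G\rangle\le L\|w-w'\|\,\|F-G\|,
$$
where $L$ is a Lipschitz constant of $\ell$ on the compact set $\{w\in W:\|w\|\le i\}$. So $\partial u$ has a Lipschitz selection on $O$, and this selection must be $\nabla u$.

In both cases, a maximizer $w$ for $F\in O$ satisfies $\ell(w)=\nabla u(F)$. Thus $\nabla u(O)\subset\ell(W)$. Neither definable maps [4] nor locally Lipschitz maps increase dimension, which gives the dimension bound.

Finally, suppose that $\nabla u(G)=\nabla u(F)=\ell(w)$, with $w$ a maximizer for $F$. Then $G$ minimizes the convex function $u-a_w$, whose minimum is $0$. Hence $w$ is also a maximizer for $G$, and $x_G=\pi(w)=x_F$. □

For $x,a\in\mathbb R^n$, define $e(x,a)\in V$ by
$$
\langle e(x,a),G\rangle=\langle a,G(x)\rangle\qquad\forall G\in V.
$$
For a subspace $Z$, let $e_Z(x,a)$ be the orthogonal projection of $e(x,a)$ onto $Z$. The next lemma shows that one can move inside $\nabla u(O)$ in every direction $e(x,a)$, where $x$ is the current solution.

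**Lemma 3.4.** *Let $\mathcal U$ be admissible, and let $u$ be a convex function with Lipschitz gradient on an open ball $O\subset\mathcal U$, satisfying (3.6). Then there are a subspace $Z\subset V$, an open ball $B_Z\subset Z$ centered at $0$, a map $g:B_Z\to\nabla u(O)$ and a continuous map $X:B_Z\to\mathbb R^n$ with the following properties.*

(i) *The map $X$ is differentiable at $0$. With $x_0=X(0)$, the linear map $H:a\mapsto X'(0)e_Z(x_0,a)$ is invertible.*

(ii) *Let $a:[0,1]\to\mathbb R^n$ be continuous, and let $\zeta:[0,1]\to B_Z$ solve $\dot\zeta=e_Z(X(\zeta),a)$. Then*
$$
\langle g(\zeta(1))-g(\zeta(0)),G\rangle=\int_0^1\langle a(t),G(X(\zeta(t)))\rangle\,dt\qquad\forall G\in V. \tag{3.7}
$$

*Proof.* *Step 1: a partial Legendre transform.* By Rademacher's theorem, $u$ is twice differentiable almost everywhere. Let $q$ be the largest rank that its Hessian takes on a set of positive measure, and choose a point $F_0$ where the rank is $q$. Let $Y$ be the kernel of $\nabla^2u(F_0)$ and put $Z=Y^\perp$. Let $P$ be the restriction of this Hessian to $Z$, which is positive definite.

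For small $y\in Y$ and $z\in Z$, put
$$
U(y,z)=u(F_0+y+z)-u(F_0)-\langle\nabla u(F_0),y+z\rangle\ge0 .
$$
Choose $\rho>0$ so that $U$ is defined for $\|y\|,\|z\|\le\rho$ and $U(0,z)>0$ for $0<\|z\|\le\rho$. For $\zeta\in Z$, define
$$
v(y,\zeta)=\min_{\|z\|\le\rho}\{U(y,z)-\langle\zeta,z\rangle\}. \tag{3.8}
$$
At $(y,\zeta)=(0,0)$ the only minimizer is $0$. Hence there are open balls $B_Y\subset Y$ and $B_Z\subset Z$ centered at $0$ such that, for $(y,\zeta)\in B_Y\times B_Z$, all minimizers satisfy $\|z\|<\rho$. They then satisfy $\nabla_zU(y,z)=\zeta$.

*Step 2: $v$ is affine in $y$.* The function $v(\cdot,\zeta)$ is convex. If $z$ is a minimizer in (3.8) and $L$ is a Lipschitz constant of $\nabla u$, then
$$
v(y+h,\zeta)\le v(y,\zeta)+\langle\nabla_yU(y,z),h\rangle+\tfrac L2\|h\|^2 .
$$
So $v(\cdot,\zeta)$ is both convex and semiconcave. It therefore has a locally Lipschitz gradient, which equals $\nabla_yU(y,z)$ for every minimizer $z$.

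Consider the Lipschitz map $\Phi(y,z)=(y,\nabla_zU(y,z))$. Let $\mathcal N$ be the set of points where $\nabla^2U$ does not exist, or has rank greater than $q$, or has a singular $zz$-block. The first two cases occur on a null set. In the third, the Jacobian determinant of $\Phi$ vanishes. By the area formula [5], $\Phi(\mathcal N)$ is a null set.

Take $(y,\zeta)\in (B_Y\times B_Z)\setminus\Phi(\mathcal N)$ and a minimizer $z$. Then $\nabla^2U(y,z)$ has rank $q=\dim Z$ and an invertible $zz$-block. Its kernel is thus the graph of a linear map $T:Y\to Z$. Testing (3.8) with $z+Th$ gives
$$
v(y+h,\zeta)\le v(y,\zeta)+\langle\nabla_yU(y,z),h\rangle+o(\|h\|^2).
$$
By Fubini's theorem, for almost every $\zeta$ the Hessian of $v(\cdot,\zeta)$ vanishes almost everywhere. Since its gradient is locally Lipschitz, $v(\cdot,\zeta)$ is affine. By continuity of $v$, this holds for every $\zeta\in B_Z$. We may therefore write
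$$
v(y,\zeta)=v(0,\zeta)+\langle\eta(\zeta),y\rangle,\qquad \eta(\zeta)\in Y. \tag{3.9}
$$

*Step 3: the maps $g$ and $X$.* Put $g(\zeta)=\nabla u(F_0)+\eta(\zeta)+\zeta$. For every $y\in B_Y$ and every minimizer $z$ in (3.8), we have $\nabla u(F_0+y+z)=g(\zeta)$. By (3.6), all these operators have the same zero in $S$, which we call $X(\zeta)$:
$$
(F_0+y+z)(X(\zeta))=0. \tag{3.10}
$$
Limits of minimizers are minimizers, so $X$ is continuous.

Take $y=0$ and let $\zeta\to0$. Then $z\to0$ and $\zeta=Pz+o(\|z\|)$, so $z=P^{-1}\zeta+o(\|\zeta\|)$. Put $A=F_0'(x_0)$, and define $E:Z\to\mathbb R^n$ by $Ez=z(x_0)$. By (3.2), $X'(0)=-A^{-1}EP^{-1}$. Since $e_Z(x_0,a)=E^Ta$, we obtain
$$
H=-A^{-1}EP^{-1}E^T .
$$

To prove (i), it remains to show that $E$ is onto. Take $\zeta=0$, any $y\in B_Y$ and a minimizer $z$. Since $g(0)=\nabla u(F_0)$, we have $\nabla U(y,z)=0$. By convexity, $U$ vanishes on the segment from $0$ to $(y,z)$. Thus $y+z$ lies in the kernel of $\nabla^2u(F_0)$, that is, $z=0$. Now (3.10) shows that every element of $Y$ vanishes at $x_0$. As $V$ contains the constant maps, $E$ is onto.

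*Step 4: proof of* (ii). For $G\in Z$, (3.7) is the integrated differential equation.

Let $y\in B_Y$. The function $t\mapsto v(y,\zeta(t))$ is Lipschitz. By Danskin's formula, its right derivative is the minimum of $-\langle\dot\zeta,z\rangle$ over the minimizers $z$ in (3.8). By (3.10), every minimizer gives the same value,
$$
-\langle\dot\zeta,z\rangle=-\langle a,z(X(\zeta))\rangle=\langle a,(F_0+y)(X(\zeta))\rangle .
$$
Integrate this identity, subtract its version for $y=0$, and use (3.9). This proves (3.7) for $G=y$. By linearity it holds on $V$. □

The next lemma is where the number $\kappa$ arises.

**Lemma 3.5.** *Let $x_0\in\mathbb R^n$ and let $H$ be an invertible $n\times n$ matrix. There are $B_1,\dots,B_\kappa\in V$, each homogeneous in $x-x_0$, and smooth paths $\gamma_0,\beta_1,\dots,\beta_\kappa:[0,1]\to\mathbb R^n$ starting at $0$, with the following property. For $c\in\mathbb R^\kappa$, put $\gamma_c=\gamma_0+\sum_ic_i\beta_i$ and*
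$$
J_i(c)=\int_0^1\langle\dot\gamma_c,B_i(x_0+H\gamma_c)\rangle\,dt .
$$
*Then the derivative of $J=(J_1,\dots,J_\kappa)$ at $0$ is the identity.*

*Proof.* Associate with $G\in V$ the differential form $\omega_G=\sum_jG_j(x_0+Hs)\,ds_j$. This is a linear isomorphism from $V$ onto the $1$-forms with polynomial coefficients of degree at most $r$. It takes maps homogeneous in $x-x_0$ to forms with homogeneous coefficients of the same degree.

The closed forms with homogeneous coefficients of degree $d$ are the differentials of the homogeneous polynomials of degree $d+1$. For $d=1,\dots,r$, their dimensions add up to $\binom{n+r+1}{n}-n-1$. Choose a complement to the closed forms in each of these degrees, and add the constant maps. By (3.1), this gives a subspace $V_1\subset V$ of dimension $\kappa$, with a homogeneous basis $B_1,\dots,B_\kappa$. If $G\in V_1$ and $d\omega_G=0$, then $G$ is constant.

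Choose a smooth path $\gamma_0$ from $0$ that passes $n$ times through each point of the grid $\{0,\dots,r\}^n$, with the $n$ coordinate vectors as velocities. The derivative of $\int_\gamma\omega_G$ at $\gamma_0$, in a smooth direction $\beta$ with $\beta(0)=0$, is
$$
\langle\beta(1),G(x_0+H\gamma_0(1))\rangle+\int_0^1d\omega_G(\beta,\dot\gamma_0)\,dt .
$$

Suppose that $G\in V_1$ and that this expression vanishes for all such $\beta$. Directions supported in $(0,1)$ show that $d\omega_G(\cdot,\dot\gamma_0)=0$ along $\gamma_0$. Hence $d\omega_G$ vanishes on the grid. Its coefficients are polynomials of degree less than $r$, so it vanishes identically and $G$ is constant. The boundary term then gives $G=0$.

The derivative of $\gamma\mapsto(\int_\gamma\omega_{B_i})_i$ at $\gamma_0$ is therefore onto $\mathbb R^\kappa$. Take the $\beta_i$ to be preimages of the coordinate vectors. □

**Theorem 3.6.** *Under the assumptions of Lemma 3.4, some linear image of $\nabla u(O)$ in $\mathbb R^\kappa$ has nonempty interior.*

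*Proof.* Take $Z,B_Z,g,X,x_0,H$ from Lemma 3.4, and apply Lemma 3.5. Let $d_i$ be the degree of $B_i$. Choose $\delta>0$ such that
$$
\|J(c)-J(0)-c\|\le\delta/4\qquad\text{for }\|c\|\le\delta .
$$

Fix a closed ball $B'\subset B_Z$ centered at $0$. For small $\varepsilon>0$, let $\tilde X$ be any smooth map with $\sup_{B'}\|\tilde X-X\|\le\varepsilon^2$. For $\|c\|\le\delta$, solve
$$
\dot\zeta=e_Z\big(\tilde X(\zeta),\varepsilon\dot\gamma_c\big),\qquad\zeta(0)=0. \tag{3.11}
$$
The right-hand side is $O(\varepsilon)$ on $B'$. So for small $\varepsilon$ the solution stays in the interior of $B'$ on $[0,1]$ and depends continuously on $c$. By Lemma 3.4(i),
$$
\zeta(t)=\varepsilon\,e_Z(x_0,\gamma_c(t))+O(\varepsilon^2),\qquad
\tilde X(\zeta(t))=x_0+\varepsilon H\gamma_c(t)+o(\varepsilon),
$$
uniformly in $t$, $c$ and $\tilde X$. Since $B_i$ is homogeneous in $x-x_0$, it follows that
$$
\tilde J_i(c):=\varepsilon^{-d_i-1}\int_0^1\big\langle\varepsilon\dot\gamma_c,B_i(\tilde X(\zeta))\big\rangle\,dt=J_i(c)+o(1), \tag{3.12}
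$$
with the same uniformity. Fix $\varepsilon$ so small that $\|\tilde J(c)-J(c)\|\le\delta/4$ for all such $c$ and $\tilde X$.

Let $b\in\mathbb R^\kappa$ satisfy $\|b-J(0)\|\le\delta/2$. The continuous map $c\mapsto c+b-\tilde J(c)$ sends the ball $\|c\|\le\delta$ into itself. By Brouwer's theorem, $\tilde J(c)=b$ for some $c$.

Now let $\tilde X\to X$ uniformly on $B'$, keeping $\varepsilon$ and $b$ fixed. By the Arzelà–Ascoli theorem, a subsequence of the corresponding pairs $(c,\zeta)$ converges. The limit solves (3.11) with $X$ in place of $\tilde X$, and its normalized integrals in (3.12) equal $b_i$. Applying (3.7) with $a=\varepsilon\dot\gamma_c$ gives
$$
\langle g(\zeta(1))-g(0),B_i\rangle=\varepsilon^{d_i+1}b_i,\qquad i=1,\dots,\kappa .
$$
Here $g(\zeta(1))\in\nabla u(O)$, and $b$ ranges over a ball. So the image of $\nabla u(O)$ under $G\mapsto(\langle G,B_i\rangle)_i$ has nonempty interior. □

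**Corollary 3.7.** *A regular model on an admissible set that is consistent for some $m\ge1$ has dimension at least $\kappa$.*

*Proof.* By Theorem 3.6, the set $\nabla u(O)$ in Lemma 3.3 has Hausdorff dimension at least $\kappa$. □

We can now state the main result.

**Theorem 3.8.** *Let $n\ge2$ and $m\ge1$, and consider regular models that are consistent for $m$ criteria.*

(i) *For $S=\mathbb R^n$ and the class of all strongly monotone affine operators, the least dimension of such a model is exactly $n(n+1)/2$.*

(ii) *On an admissible class of operators of degree at most $r$, every such model has dimension at least $\kappa$, and $\kappa\ge D/3$. One such model has dimension $D-n(n+1)/2$.*

(iii) *For any closed convex $S$ with nonempty interior, there is no such model, of any finite dimension, on the class of all strongly monotone polynomial operators.*

*Proof.* The bounds in (ii) are Corollary 3.7 and Theorem 3.2. For $r=1$ we have $D=n(n+1)$, and both bounds equal $D/2$. This proves (i).

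For $n\ge3$ and $r\ge2$, the inequality $\kappa\ge D/3$ follows from (3.1). For $n=2$, we have $\kappa=(r^2+r+4)/2$ and $D=(r+1)(r+2)$, so it reduces to $r^2-3r+8\ge0$. This completes (ii).

For (iii), take $\bar x\in\operatorname{int}S$ and an odd $r$, and put
$$
F(x)=\big(1+\|x-\bar x\|^{r-1}\big)(x-\bar x).
$$
Then $F'(x)\succeq(1+\|x-\bar x\|^{r-1})I$. There is also a constant $C$ such that $\|G'(x)\|\le C\|G\|(1+\|x-\bar x\|^{r-1})$ for all $G\in V$. Hence a small ball around $F$ in $V$ consists of maps that are strongly monotone on $\mathbb R^n$ and have their zeros in $\operatorname{int}S$. This ball is admissible. Restricting a model to it preserves regularity and consistency, so the dimension is at least $D/3$. Letting $r\to\infty$ proves (iii). □

**Remark 3.9.** The proof of Lemma 3.3 uses only the problems $\min_w\sum_ip_i\psi(w,G_i)$. The lower bound therefore also holds for deterministic models in the form used by Hu and Mehrotra,
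$$
\min_{w\in W}\max_{\lambda\in\Lambda_0}\sum_j\lambda_j\psi(w,F_j).
$$
Here we take $m\ge D+1$ and require, for every nonempty closed convex $\Lambda_0\subset\Lambda$, that minimizers exist and that each yields a solution of the VI for some weight in $\Lambda_0$.

**Remark 3.10.** The lower bound concerns the expectation of a residual that depends on the weights only through $F_\lambda$. It does not apply to a gap function of the mean operator, which is not an expected residual. Two questions remain open. For $r\ge2$, Theorem 3.8 determines the least dimension only up to a factor that is at most $3$ and tends to $1$ as $\min\{n,r\}\to\infty$. For deterministic data and the full simplex of weights, Theorem 2.3 does not cover models with auxiliary variables.
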